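# Minimum Rule Sets Are Hard to Approximate under Every Generalization Algorithm of Low Capacity

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A rule induction system searches for rules, and then uses a generalization algorithm to combine the rules which match an example. This paper proves that the search for conjunctive rules is intractable for every generalization algorithm of *low capacity*, meaning roughly that repeating a condition adds little expressive power. Ordered lists, real-weighted votes, parity and tree ensembles all qualify. Unless NP = RP, for each such algorithm and each $\varepsilon>0$, no polynomial time method can take every set of $N$ examples described exactly by $N^{\varepsilon}$ rules and find $N^{1-\varepsilon}$ rules which are 51% accurate. Under the same assumption, DNF formulas cannot be PAC learned with any such hypotheses. The learning result also holds when the generalization algorithm is itself learned, provided that it predicts from a commutative summary of $m^{1-\varepsilon}$ bits, where $m$ is the number of attributes. Finally, for selection from a given pool of rules, we classify the algorithms which depend only on the numbers of matched rules of finitely many types and are undefined when no rule matches. Either the best approximation ratio is logarithmic, or every polylogarithmic ratio is NP-hard.

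Key Words: Rule Induction, Hardness of Approximation, PAC Learning, Dichotomy.

## 1 Introduction

This paper asks whether a better way of combining rules can make small rule sets easier to find. Andersen and Martinez ('95) reduced set cover to the problem of selecting a smallest accurate subset from a given pool of rules (MIN RS). They argued informally that the hardness does not depend on the generalization algorithm or the complexity measure, and they suggested a logarithmic barrier to approximation. They also asked how much is lost when a learner ignores most of the space of rules.

Stronger results are known for particular hypotheses. These include DNF formulas and unions of halfspaces (Pitt '88; Alekhnovich '08), decision lists (Hancock '96), sparse linear classifiers (Amaldi '98), and voting committees (Nock '02). Each of these fixes the way in which rules are combined. Accuracy near 1/2 is hard to exceed with a constant number of rules (Khot '08), or with any function of a constant number of halfspaces (Ghoshal '21). Hirahara ('22) proves NP-hardness for arbitrary programs, with a gap which is less than polynomial. Learning DNF with unrestricted hypotheses is known to be hard under average-case or cryptographic assumptions (Daniely '16; Vardi '26), but there are obstacles to basing this on NP-hardness (Applebaum '08).

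The main result here, Theorem 2, treats all generalization algorithms of low capacity at once, whether or not they are computable. It gives the optimal gap, $N^{\varepsilon}$ rules against $N^{1-\varepsilon}$, and it holds for accuracy barely above chance. It also answers the question about the search space. Unless NP = RP, no polynomial time procedure can always produce a list of candidates from which a useful rule set could be assembled. Theorem 3 lets the learner choose the generalization algorithm, subject to a bound on its state. Theorem 4 returns to MIN RS and determines, for algorithms which count finitely many types of rules, exactly when the logarithmic barrier is the true one.

Several ingredients have earlier sources. Reductions from coloring, amplified by products, come from (Pitt '88; Alekhnovich '08). Turning a bound on the number of terms into a bound on their degree is in the spirit of (Krause '97). The counting argument for table lookup resembles that of (Babai '03). Theorem 4 follows the style of the classification of finite constraint languages in (Khanna '01), and uses label cover as in (Arora '97). The new step is an encoding which a few conjunctions can read when a graph is colorable, and on which conjunctions collapse to a short list when the graph has no large independent set.

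Section 2 gives the definitions. Section 3 contains the proofs and discusses their limits, and Section 4 concludes.

## 2 Terms and Definitions

All attributes are binary, so the lower bounds also apply to nominal and numeric attributes. Except in Section 3.3, the classes are 0 and 1.

**Definition 2.1** An *example* is a vector $x\in\{0,1\}^m$ together with a class. A *training set* $T$ is a list of $N$ examples, with repetitions allowed.

**Definition 2.2** A *condition* is a vector $g\in\{0,1,*\}^m$. It *tests* the attributes at which it is not $*$, and it *matches* $x$ if it agrees with $x$ on those attributes. A *rule* consists of a condition, a class and a *strength*, which may be any object. A *rule set* $F$ is a finite list of rules, with repetitions allowed.

**Definition 2.3** A *generalization algorithm* is a function *gen* with the following inputs:

a) the vector $x$ to be classified;

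b) for each rule of $F$ in order, its class, its strength, and whether it matches $x$.

The output is a class or is undefined. An undefined output counts as an error. We call *gen* *blind* if it does not use input a).

Other information, such as the length of a rule, its training accuracy, or the global parameters of a model, can be stored in the strengths.

**Definition 2.4** A rule set is *exact* for a collection of examples if each example is matched by exactly one rule, and that rule has the example's class. We call *gen* *faithful* if there is a default strength such that, when all rules carry it and exactly one rule matches, *gen* returns the class of that rule.

An exact rule set is correct under every faithful algorithm. Its rules of class 1 form a DNF formula consistent with the examples.

**Definition 2.5** Fix a list of at most $L$ conditions on $m$ attributes. Consider all rule sets of at most $K$ rules whose conditions come from this list, with any classes, strengths and order. Each defines the set of vectors on which *gen* returns 1. The *capacity* $\mathrm{cap}(m,L,K)$ is the largest VC dimension of this family of sets, over all choices of the list.

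**Definition 2.6** We say that *gen* has *low capacity* if for every $\gamma>0$ there is a positive integer $a$ such that
$$\mathrm{cap}(m,L,K)\le(2mL)^aK^{\gamma}\qquad\text{for all } m,L,K\ge1 .$$

## 3 On the Complexity of Inducing and Selecting Rules

Section 3.1 shows that the usual generalization algorithms have low capacity. Section 3.2 treats a learner which may use any conditions, and Section 3.3 treats one which must select from a given pool.

### 3.1 The Breadth of the Low Capacity Class

**Lemma 1** *Each of the following has low capacity. The polynomials are fixed with the algorithm.*

1. *Returning the class of the first matching rule.*
2. *Voting with arbitrary real strengths, with ties undefined.*
3. *Letting each matched rule contribute an element of a commutative monoid, and applying any fixed function to $x$ and the product, where products of at most $K$ contributions take at most $2^{\mathrm{poly}(m,\log K)}$ values.*
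4. *Letting each matched rule contribute $\mathrm{poly}(m)$ real numbers, merging these by an associative and commutative operation, and computing the output from the result, $x$, and $\mathrm{poly}(m)$ learned real parameters. One merge and the final computation each use $\mathrm{poly}(m)$ arithmetic operations and comparisons.*

*Proof.* In each case the rules which share a condition can be combined. In case 1 only the first of them matters, so there are at most $(2L+1)^L$ classifiers. In case 2 the classifiers are homogeneous halfspaces in $L$ variables, so the capacity is at most $L$. In case 3 there are at most $2^{L\,\mathrm{poly}(m,\log K)}$ classifiers.

In case 4 a classifier has $L\,\mathrm{poly}(m)$ real parameters and is evaluated in $L\,\mathrm{poly}(m)$ steps. A family with $p$ real parameters which is evaluated by $r$ arithmetic operations and comparisons has VC dimension $O(pr)$ (Goldberg '95). ∎

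Case 2 includes random forests and boosted trees, with one rule for each leaf. Case 3 includes parity and every other fixed function of the numbers of votes for the classes. Case 4 includes noisy-or, trees with linear models in their leaves, and sum or max pooling followed by a ReLU network of size $\mathrm{poly}(m)$.

### 3.2 Minimum Induced Rule Set

For a fixed *gen*, the learner faces the following problem.

MINIMUM INDUCED RULE SET (MIN IRS)

INSTANCE: A training set $T$ in which equal vectors have equal classes.

THE PROBLEM: Find a smallest rule set with which *gen* classifies all of $T$ correctly.

We use the following result of Feige and Kilian ('98), in the derandomized form due to Zuckerman ('07).

**Fact 1** *For each $\eta>0$ there is a polynomial time map from Boolean formulas $\varphi$ to graphs $G$ with the following property, where $n$ is the number of vertices. If $\varphi$ is satisfiable, then $G$ can be colored with at most $n^{\eta}$ colors. Otherwise, every independent set of $G$ has at most $n^{\eta}$ vertices.*

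We may assume that $n$ exceeds any given constant. A smaller graph can be examined by brute force and replaced by a large empty or complete graph. All estimates below are for sufficiently large $n$.

#### 3.2.1 Encoding One Bit

We construct a set of $Q$ *sites*, which also index $Q$ attributes. Each site $p$ has two vectors $\mathrm{on}(p),\mathrm{off}(p)\in\{0,1\}^Q$. A condition *splits* $p$ if it matches exactly one of the two.

**Lemma 2** *For each $\delta>0$, one can compute from $\varphi$ in polynomial time a power of two $Q$, an integer $s\le Q^{\delta}$, and vectors as above with the following properties:*

1. *The vectors $\mathrm{on}(p)$ and $\mathrm{off}(p)$ differ only at attribute $p$. No on-vector equals an off-vector.*
2. *If $\varphi$ is satisfiable, there are conditions $g_1,\dots,g_s$ such that each on-vector is matched by exactly one of them, and no off-vector is matched by any.*
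3. *If $\varphi$ is unsatisfiable, every condition splits at most $Q^{\delta}$ sites.*

*Proof.* Apply Fact 1 with $\eta=\delta/4$. Give some vertices one nonadjacent twin each, so that the number $n$ of vertices becomes a power of two. This preserves the chromatic number and at most doubles the independence number. Order the vertices, and let $s$ be the power of two with $n^{\eta}<s\le2n^{\eta}$.

The sites are the pairs $(v,j)$, where $v$ is a vertex and $j\in\mathbb Z_s$. Thus $Q=ns$ and $2\le s\le Q^{\delta}$. For $p=(v,j)$ let
$$B_p=\{(v,j'):j'\ne j\}\ \cup\ \{(v',j):v'<v \text{ and } v' \text{ is adjacent to } v\}.$$
Let $\mathrm{on}(p)$ be the indicator vector of $B_p$, and let $\mathrm{off}(p)$ be that of $B_p\cup\{p\}$. Every off-vector contains a whole set $\{v\}\times\mathbb Z_s$, and no on-vector does. This gives the first property.

For the second property, let $\chi$ be a proper coloring with colors in $\mathbb Z_s$. Put $I_c=\{(v,\chi(v)+c):v \text{ a vertex}\}$. These $s$ sets partition the sites. Let $g_c$ require a 0 at each attribute in $I_c$, and test nothing else.

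No off-vector is matched by $g_c$, since $I_c$ meets every set $\{v\}\times\mathbb Z_s$. If $p=(v,j)\notin I_c$, then $B_p$ contains $(v,\chi(v)+c)$, so $g_c$ does not match $\mathrm{on}(p)$. If $p\in I_c$, then a member of $B_p\cap I_c$ would give a neighbor of $v$ with the color of $v$. Hence $g_c$ matches $\mathrm{on}(p)$ exactly when $p\in I_c$.

For the third property, suppose that $g$ splits $p$. Then $g$ tests $p$, and $\mathrm{on}(p)$ passes all its other tests. Let $p\ne p'$ both be split by $g$.

If $g$ requires a 1 at both sites, then $p'\in B_p$ and $p\in B_{p'}$. Because of the ordering, the two sites have the same vertex. So at most $s$ split sites are tested for 1.

If $g$ requires a 0 at both sites, then $p'\notin B_p$ and $p\notin B_{p'}$. Thus, for each $j$, the split sites $(v,j)$ which are tested for 0 give an independent set. In all, $g$ splits at most $s+2sn^{\eta}\le Q^{\delta}$ sites. ∎

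This lemma already settles the blind case, with no assumption about capacity.

**Theorem 1** *For each $0<\varepsilon<1$ it is NP-hard to distinguish the following two kinds of training sets:*

1. *There is an exact rule set of at most $N^{\varepsilon}$ rules.*
2. *Under every blind generalization algorithm, every rule set of at most $N^{1-\varepsilon}$ rules has accuracy at most $1/2+N^{-\varepsilon/2}$.*

*More precisely, a polynomial time reduction sends satisfiable formulas to the first kind and unsatisfiable formulas to the second.*

*Proof.* Use Lemma 2 with $\delta=\varepsilon/3$. For each site $p$, create the example $(\mathrm{on}(p),\mathrm{off}(p))$ of class 1 and the example $(\mathrm{off}(p),\mathrm{on}(p))$ of class 0. Thus $N=2Q$.

If $\varphi$ is satisfiable, apply each $g_c$ to the first half with class 1, and to the second half with class 0. These $2s\le N^{\varepsilon}$ rules are exact.

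If $\varphi$ is unsatisfiable, each condition distinguishes the two examples of at most $2Q^{\delta}$ sites. A blind algorithm errs on at least one example of each pair which no rule distinguishes. Its accuracy is therefore at most $1/2+N^{1-\varepsilon}Q^{\delta-1}\le1/2+N^{-\varepsilon/2}$. ∎

These training sets have as many attributes as examples. A polynomial time learner can afford one rule for each attribute, after which *gen* knows the whole example. To obtain a result about learning, we must defeat rule sets which are far larger than the number of attributes.

#### 3.2.2 Encoding an Address

Let $k$ and $\ell$ be positive integers. We use $t=k\ell$ *blocks* of $Q$ attributes each, indexed by $(r,i)\in[k]\times[\ell]$. A *frame* $\pi$ assigns a site $\pi_{r,i}$ to every block. An *address* is a vector $u\in[\ell]^k$, and $H=\ell^k$ is the number of addresses. The vector $x(\pi,u)$ contains $\mathrm{on}(\pi_{r,i})$ in block $(r,i)$ if $u_r=i$, and $\mathrm{off}(\pi_{r,i})$ otherwise. By Lemma 2, this vector determines $u$.

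Call a condition *revealing* if its restriction to some block splits more than $Q^{\delta}$ sites. This can be checked in polynomial time. By Lemma 2, **a revealing condition certifies that $\varphi$ is satisfiable.**

**Lemma 3** *Let $1\le d\le t$ and $L=(2t+1)^d$.*

1. *If $\varphi$ is satisfiable, there are $Hs^k$ conditions, each associated with an address, such that every $x(\pi,u)$ is matched by exactly one of them, and that one is associated with $u$.*
2. *Each frame $\pi$ has a list $C(\pi)$ of at most $L$ conditions with the following property. Let $g$ be a condition which is not revealing. Let $\pi$ be random, with any $d$ of its sites independent and uniform. Then, except with probability at most $(tQ^{\delta-1})^d$, some member of $C(\pi)$ agrees with $g$ on $x(\pi,u)$ for all $u$.*

*Proof.* For the first part, take one condition for each address $u$ and each $(c_1,\dots,c_k)\in[s]^k$. It applies $g_{c_r}$ to block $(r,u_r)$ for every $r$. The claim follows from property 2 of Lemma 2.

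For the second part, call attribute $\pi_{r,i}$ of block $(r,i)$ *live*. When $\pi$ is fixed, only the $t$ live attributes vary with $u$. Let $C(\pi)$ contain all conditions which test fewer than $d$ attributes, all of them live. Add one condition which tests a constant attribute for the wrong value. The list has at most $(2t+1)^{d-1}+1\le L$ members.

Consider the restriction of $g$ to one block. If it does not split the site of that block, then its truth value is the same for all $u$. If it does, then on the vectors $x(\pi,u)$ it is equivalent to one test of the live attribute. So $g$ agrees with a member of $C(\pi)$ unless it splits the sites of at least $d$ blocks. For any $d$ given blocks this has probability at most $Q^{(\delta-1)d}$, and there are at most $t^d$ choices of blocks. ∎

#### 3.2.3 Proof of Hardness for Low Capacity

We label each example by looking up its address in a random table. One table serves all frames, so a coloring gives a small rule set. Without a revealing condition, even a very large rule set has only $L$ different conditions on a typical frame, and these are too few to store the table.

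**Theorem 2** *Let gen have low capacity, and let $0<\varepsilon<1$. There is a randomized polynomial time map from formulas $\varphi$ to instances $T$ of MIN IRS, with $N$ examples and at most $N^{\varepsilon}$ attributes, which has the following properties:*

1. *If $\varphi$ is satisfiable, then $T$ has an exact rule set of at most $N^{\varepsilon}$ rules.*
2. *With probability at least 0.99, every rule set which has at most $N^{1-\varepsilon}$ rules, and accuracy greater than $1/2+N^{-\varepsilon/50}$ on $T$ under gen, contains a revealing condition.*

*In particular, if $\varphi$ is unsatisfiable, then with probability at least 0.99 no rule set of that size and accuracy exists.*

*Proof.* Take $a$ from Definition 2.6 with $\gamma=\varepsilon/64$, and set
$$d=\lceil64a/\varepsilon\rceil,\qquad k=8ad,\qquad\delta=\varepsilon/(32a).$$
Apply Lemma 2 with this $\delta$, and let $\ell=\lceil Q^{\delta}\rceil$. Then $d\le t\le Q$.

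Identify the sites with the field of $Q$ elements, and assign a different field element to each block. Every polynomial of degree less than $d$ gives a frame, by evaluation at these elements. Among these $Q^d$ frames, any $d$ sites are independent and uniform.

Choose a table $\tau:[\ell]^k\to\{0,1\}$ uniformly at random. For each of the $Q^d$ frames $\pi$ and each address $u$, put $x(\pi,u)$ in $T$ with class $\tau(u)$. Since $\delta k=\varepsilon d/4$, we have
$$H=\Theta(Q^{\varepsilon d/4}),\qquad N=Q^dH\le Q^{2d},\qquad 2m=2tQ\le Q^2,\qquad L=O(Q^{\delta d}).$$
In particular $m\le N^{\varepsilon}$, and $H=\Theta(N^{\varepsilon/(4+\varepsilon)})$ is at least $N^{\varepsilon/5}$. The construction takes polynomial time.

Suppose that $\varphi$ is satisfiable. Give each condition from part 1 of Lemma 3 the class $\tau(u)$, where $u$ is its address. This rule set is exact. Its size is $Hs^k=O(Q^{\varepsilon d/2})$, which is at most $N^{\varepsilon}$. This proves the first property.

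For the second property, we first bound the capacity:
$$\mathrm{cap}(m,L,N)\le(2m)^aL^aN^{\gamma}\le Q^{\varepsilon d/32}\cdot O(Q^{\varepsilon d/32})\cdot Q^{\varepsilon d/32}\le H^{1/2}.$$
Replace undefined outputs by 0, which cannot lower accuracy. Fix a frame $\pi$. Each rule set of at most $N$ rules with conditions in $C(\pi)$ gives a vector of $H$ predictions, one for each $x(\pi,u)$. By Sauer's lemma there are at most $(H+1)^{H^{1/2}}$ such vectors, and this family does not depend on $\tau$.

By Hoeffding's inequality, a fixed vector agrees with $\tau$ on more than a fraction $1/2+H^{-1/8}$ of the addresses with probability at most $\exp(-2H^{3/4})$. Moreover,
$$Q^d(H+1)^{H^{1/2}}\exp(-2H^{3/4})\le0.01 .$$
So with probability at least 0.99 the following holds.

(∗) For each frame $\pi$ used in $T$, every rule set of at most $N$ rules with conditions in $C(\pi)$ has accuracy at most $1/2+H^{-1/8}$ on the examples of $\pi$.

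Assume (∗). Let $F$ be any rule set of at most $N^{1-\varepsilon}$ rules with no revealing condition. It may depend on $\tau$. Call $\pi$ *good* if every condition of $F$ agrees with a member of $C(\pi)$ on the examples of $\pi$. By Lemma 3, the fraction of frames which are not good is at most
$$N^{1-\varepsilon}(tQ^{\delta-1})^d=N^{-\varepsilon}H(tQ^{\delta})^d=N^{-\varepsilon}\,O(Q^{5\varepsilon d/16})\le N^{-\varepsilon/2}.$$

For a good frame, replace each condition of $F$ by its counterpart in $C(\pi)$, keeping the classes, strengths and order. On the examples of that frame, the inputs to *gen* do not change. Hence (∗) bounds the accuracy of $F$ there. Its accuracy on $T$ is therefore at most
$$1/2+N^{-\varepsilon/40}+N^{-\varepsilon/2}\le1/2+N^{-\varepsilon/50}.$$
∎

**Corollary 1** *Suppose that NP ≠ RP. Let gen have low capacity, and let $0<\varepsilon<1$. No randomized polynomial time algorithm does any of the following with probability at least 2/3:*

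1. *Given any training set which has an exact rule set of at most $N^{\varepsilon}$ rules, output a pool of conditions from which some rule set of at most $N^{1-\varepsilon}$ rules and accuracy at least 0.51 can be formed.*
2. *For faithful gen, approximate MIN IRS within $N^{1-\varepsilon}$. This holds for every complexity measure between $|F|$ and $(m+1)|F|$.*
3. *PAC learn DNF formulas from random examples, under arbitrary distributions and to accuracy 0.51, using rule sets interpreted by gen as hypotheses.*

*Proof.* In each case we run the supposed algorithm, within its time bound, on a training set from Theorem 2. We accept $\varphi$ if the output contains a revealing condition. An unsatisfiable formula is never accepted, and *gen* is never evaluated. It suffices to show that on a satisfiable formula a successful run supplies the conditions of a rule set to which property 2 applies. The formula is then accepted with probability at least $2/3-0.01$, so that NP = RP.

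For part 1 this is immediate.

For part 2, use the theorem with $\varepsilon/4$. The optimum is at most $(m+1)N^{\varepsilon/4}\le N^{3\varepsilon/4}$. So the algorithm returns a consistent set of at most $N^{1-\varepsilon/4}$ rules.

For part 3, suppose that the learner runs in time $(m\sigma)^c$ when given a bound $\sigma$ on the number of terms. Use the theorem with $\varepsilon'=1/(2c+1)$. Take $\sigma=\lfloor N^{\varepsilon'}\rfloor$ and supply uniformly random members of $T$. The output has at most $N^{2c\varepsilon'}=N^{1-\varepsilon'}$ rules. ∎

One fully specified rule for each distinct example gives an exact rule set of size at most $N$. Thus, for the number of rules, simply memorizing the training set attains the best possible approximation exponent.

#### 3.2.4 Learned Generalization Algorithms

Theorem 2 fixes *gen* before the table is drawn. We now let the learner choose it, with no limit on the size of its description.

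An *$M$-bit rule classifier* consists of a commutative monoid with at most $2^M$ elements, a list of conditions each carrying an element of the monoid, and any function from the monoid to $\{0,1\}$. It classifies $x$ by applying that function to the product of the elements whose conditions match $x$. One example is a sum of finite precision rule embeddings followed by a neural network of any size.

**Theorem 3** *Let $0<\varepsilon<1$, and let $c$ be a positive integer. From $\varphi$ one can construct in polynomial time a sampler for a distribution on examples with $m$ attributes, which has the following properties:*

1. *If $\varphi$ is satisfiable, the support has an exact rule set of at most $m^{1+\varepsilon}$ rules.*
2. *Every $m^{1-\varepsilon}$-bit rule classifier with at most $m^c$ conditions, none of them revealing, has accuracy at most $1/2+m^{-\varepsilon/10}$.*

*Consequently, unless NP = RP, no polynomial time algorithm PAC learns DNF to accuracy 0.51 using $m^{1-\varepsilon}$-bit rule classifiers.*

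*Proof.* This time the table is placed in the example. Set $d=4c+4$, $k=\lceil2d/\varepsilon\rceil$ and $\delta=\varepsilon/k$. Apply Lemma 2, and let $\ell$ be the least power of two which is at least $Q^{2/k}$.

Draw a frame $\pi$, an address $u$ and a table $\tau$, independently and uniformly from all possibilities. The example is $(x(\pi,u),\tau)$, and its class is $\tau(u)$. We have
$$H=\Theta(Q^2),\qquad m=tQ+H=\Theta(H),\qquad L=O(H^{\varepsilon/2}),\qquad tQ^{\delta}\le Q^{1/2}.$$

Suppose that $\varphi$ is satisfiable. Extend each condition from part 1 of Lemma 3 in two ways, by testing the table entry at its address for 0 or for 1, and use the tested value as the class. This gives an exact set of $2Hs^k\le2HQ^{\varepsilon}\le m^{1+\varepsilon}$ rules.

Now fix a classifier as in property 2, and put $M=m^{1-\varepsilon}$. Each condition has a part on the blocks and a part on the table. Call $\pi$ good if every block part agrees with a member of $C(\pi)$ on all $x(\pi,u)$. By Lemma 3, this fails with probability at most $m^cQ^{-d/2}=O(1/m)$.

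Fix a good $\pi$, and assign each condition to one such member. For $g\in C(\pi)$, let $z_g(\tau)$ be the product of the elements of those conditions which are assigned to $g$ and whose table parts match $\tau$. By commutativity, the product computed on $(x(\pi,u),\tau)$ is
$$\prod_{g\in C(\pi),\ g\text{ matches }x(\pi,u)}z_g(\tau).$$
The elements $z_g(\tau)$ therefore determine all $H$ predictions. So the vector of predictions lies in a family of at most $2^{LM}$ vectors which does not depend on $\tau$.

Here $LM=O(H^{1-\varepsilon/2})$. The probability that some vector of the family agrees with $\tau$ on more than a fraction $1/2+H^{-\varepsilon/8}$ of the addresses is at most $2^{LM}\exp(-2H^{1-\varepsilon/4})\le1/m$. Hence the accuracy is at most
$$1/2+H^{-\varepsilon/8}+O(1/m)\le1/2+m^{-\varepsilon/10}.$$

Finally, given a learner which runs in time $(m\sigma)^{c'}$, take an integer $c\ge3c'$ and look for a revealing condition in its output, as in Corollary 1. ∎

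#### 3.2.5 Discussion on the Two Restrictions

A small relaxation of either restriction admits all circuits as hypotheses. For Theorem 3, suppose that $m$ bits are allowed. Then $m$ rules can copy the example into the monoid of subsets of $[m]$ under union, and the final function can be any circuit.

For Theorem 2, fix $\gamma>0$ and consider the following faithful algorithm. If exactly one rule matches, it returns that rule's class. Otherwise, if the first strength is a string of at most $|F|^{\gamma}$ bits which describes a circuit, it evaluates that circuit on $x$. In all other cases it is undefined.

With $L$ fixed conditions and at most $K$ rules, this algorithm gives at most $4^L2^{K^{\gamma}+1}$ classifiers. So it satisfies the inequality of Definition 2.6 for this one value of $\gamma$, with $a=2$. Yet any circuit can be written as a polynomially larger set of rules whose conditions test nothing. Replacing "every $\gamma$" by "some $\gamma$" in the hypothesis of Corollary 1 would thus base the hardness of learning DNF by unrestricted circuits on NP ≠ RP. We do not prove that.

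The results concern conjunctive conditions and worst-case data. Theorem 2 does not cover nearest prototype schemes in which each strength stores a point, since there the capacity grows with the number of rules.

### 3.3 Minimum Rule Set with a Given Pool

We return to the problem of Andersen and Martinez. Any fixed finite set of classes is now allowed.

MINIMUM RULE SET (MIN RS)

INSTANCE: A training set $T$ and a pool $F$ of rules with given classes and strengths. We write $n=|T|+|F|$.

THE PROBLEM: Find a smallest $F'\subseteq F$ with which *gen* classifies all of $T$ correctly.

Hardness within a factor $\rho$ means that it is hard to distinguish instances with a solution of size at most a given $S$ from instances with no solution of size at most $\rho S$.

#### 3.3.1 Generalization Algorithm

The *type* of a rule is its class together with its strength. We call *gen* a *counting algorithm* if there are finitely many types, and the output is a function $gen(z)$ of the vector $z$ which counts the matched rules of each type. Following Andersen and Martinez, we require $gen(0)$ to be undefined. We exclude the algorithm which is undefined everywhere.

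For a set $W$ of types, let $z|_W$ be $z$ with all other entries set to zero. Call $W$ *sufficient* if $gen(z|_W)=gen(z)$ whenever $gen(z)$ is defined. The intersection of two sufficient sets is sufficient. From now on $W$ denotes the least sufficient set, which is nonempty.

For each class $o$, let $R_o=\{z\in\mathbb N^W:gen(z)=o\}$. Let $P_o$ be the set of types which have a positive entry in some member of $R_o$. We write $\mathbf 1_i$ for the unit vector of type $i$. We call *gen* *covering* if, for every $o$,
$$z\in R_o\ \text{ and }\ i\in P_o\quad\Longrightarrow\quad z+\mathbf 1_i\in R_o .$$

#### 3.3.2 Proof of the Dichotomy

By giving each rule an attribute of its own, as in (Andersen '95), we can prescribe which rules match each example. An example of class $o$ is thus a constraint on a set of rules of our choice. It requires *gen* to map the counts of the selected members to $o$.

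**Lemma 4** *For each $i\in W$ the following hold:*

1. *There is a feasible instance, using only types in $W$, in which a particular rule of type $i$ belongs to every solution.*
2. *There are a class $o$ and a vector $z\in\mathbb N^W$ with $z\notin R_o$ and $z+\mathbf 1_i\in R_o$.*

*Proof.* Let $W'\subseteq W$ be the set of types for which both statements hold. If $W'\ne W$, then $W'$ is not sufficient. Since $W$ is sufficient, there are $o$ and $z\in R_o$ with $z|_{W'}\notin R_o$. Choose a minimal $y\in R_o$ subject to $z|_{W'}\le y\le z$. Then $y_i>0$ for some $i\in W\setminus W'$.

Use disjoint copies of the instances from statement 1 to force rules with counts $z|_{W'}$. Add new rules with counts $y-z|_{W'}$. Add one example of class $o$, matched by these forced rules and the new rules. The instance is feasible, and by minimality every solution contains all the new rules. Minimality also gives $y-\mathbf 1_i\notin R_o$. Hence $i\in W'$, a contradiction. ∎

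With forced rules we can impose on a set $A$ of rules the constraint
$$[z,o](A):\qquad z+(\text{counts of the selected rules in }A)\in R_o ,$$
for any fixed $z\in\mathbb N^W$. We use finitely many vectors $z$ and share the forced rules, so they add only a constant to the size of a solution. In particular, for a set $A$ of rules of one type in $W$, statement 2 gives a constraint ONE$(A)$. It holds when exactly one member of $A$ is selected, and fails when none is.

A *label cover* instance is a bipartite graph $(U,V,E)$ without isolated vertices, together with a map $\psi_e$ from the labels of $u$ to the labels of $v$ for each edge $e=(u,v)$. Labels $\alpha$ at $u$ and $\beta$ at $v$ satisfy $e$ if $\psi_e(\alpha)=\beta$. The *value* is the largest fraction of edges which one labeling satisfies.

**Fact 2** *For every $c$, it is NP-hard to distinguish label cover instances of size $n$ and value 1 from those of value at most $(\log n)^{-c}$. Set cover is NP-hard to approximate within some constant multiple of the logarithm of the instance size (both in Dinur '14). For each $\varepsilon>0$, value 1 cannot be distinguished from value at most $2^{-(\log n)^{1-\varepsilon}}$ in polynomial time unless NP has quasi-polynomial time algorithms (Arora '98; Raz '98).*

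**Lemma 5** *If gen is covering, then MIN RS can be approximated within $O(\log n)$ in polynomial time, and is NP-hard within $\Omega(\log n)$.*

*Proof.* Delete all rules with types outside $W$. Then delete every rule which matches an example of some class $o$ and has its type outside $P_o$. Neither step changes the optimum. Since *gen* is covering, adding a remaining rule to a selection never spoils a correctly classified example.

Each $R_o$ has finitely many minimal members, by Dickson's lemma. Let $b$ bound their entries. For a given example, consider the maximal sets $Z$ of matching rules which fail to classify it correctly. For each type, $Z$ contains either fewer than $b$ matching rules of that type or all of them. So these sets can be listed in polynomial time.

A selection is correct on the example exactly when, for every such $Z$, it contains a matching rule outside $Z$. This is a set cover instance with $n^{O(1)}$ elements, and the greedy algorithm gives ratio $O(\log n)$.

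Conversely, for covering *gen* the constraint ONE$(A)$ holds exactly when at least one member of $A$ is selected. This expresses any set cover instance, with a constant added to the optimum. ∎

**Lemma 6** *If gen is not covering, there is a polynomial time map from label cover to MIN RS with the following properties. Value 1 gives a solution of size at most a number $S$ computed by the map. Value at most $\eta<1$ gives no solution of size less than $\Omega(S/\eta)$.*

*Proof.* Call $(o,z,i)$ a *drop* if $i\in W$, $z\in R_o$ and $z+\mathbf 1_i\notin R_o$. There are three cases.

*Case A: some drop has $z+j\mathbf 1_i\in R_o$ for some $j\ge2$.* Take the least such $j$ for this drop. On rules of type $i$, the constraint $[z,o]$ accepts 0 or $j$ selected rules and rejects $1,\dots,j-1$. Imposing it on every $j$-subset of a set of at least $j$ rules makes a *bundle*, which must be selected entirely or not at all.

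Create a bundle $A_{u,\alpha}$ of $\deg(u)+j$ rules for each $u\in U$ and label $\alpha$. Create a bundle $B_{v,\beta}$ of $j$ rules for each $v\in V$ and label $\beta$. For each $v$, impose ONE on a set containing one rule from each $B_{v,\beta}$. For each edge $e=(u,v)$ and each $\beta$, impose $[z,o]$ on $j-1$ rules of $B_{v,\beta}$ together with one rule from each $A_{u,\alpha}$ with $\psi_e(\alpha)=\beta$.

Selecting the bundles of a perfect labeling gives each edge constraint 0 or $j$ selected rules. This is a solution of size $O(|E|)$.

Conversely, a solution selects some bundle $B_{v,\beta_v}$ for each $v$. Since the count $j-1$ is rejected, each edge $e=(u,v)$ has a selected bundle $A_{u,\alpha}$ with $\psi_e(\alpha)=\beta_v$. Let $\Lambda_u$ be the set of labels selected at $u$. The solution has size at least $\sum_u\deg(u)|\Lambda_u|$.

*Case B: Case A fails, but some drop has $y\ge z+\mathbf 1_i$ for some $y\in R_o$.* Put $w=y-z-\mathbf 1_i$, which is nonzero. Create a rule $f_{u,\alpha}$ of type $i$ for each $u$ and $\alpha$, and impose ONE on the rules of each $u$. For each $v$ and $\beta$, create $\deg(v)$ disjoint groups of rules, each with counts $w$. For each edge $e=(u,v)$, each $\beta$ and each group $D$ of $(v,\beta)$, impose
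$$[z,o]\big(D\cup\{f_{u,\alpha}:\psi_e(\alpha)=\beta\}\big).$$

Selecting the rules and groups of a perfect labeling makes the total in each such constraint $z$ or $y$. This is a solution of size $O(|E|)$.

Conversely, a solution selects some $f_{u,\alpha_u}$ for each $u$. We have $z+j\mathbf 1_i\notin R_o$ for all $j\ge1$. So for each edge $e=(u,v)$, every group of $(v,\psi_e(\alpha_u))$ contains a selected rule. Let $\Lambda_v$ be the set of labels at $v$ all of whose groups contain a selected rule. The solution has size at least $\sum_v\deg(v)|\Lambda_v|$.

In Cases A and B, a solution of size $S'$ thus gives single labels on one side of the graph and lists on the other. Write $\Lambda(e)$ for the list at the end of $e$. Some member of $\Lambda(e)$ satisfies $e$, and $\sum_e|\Lambda(e)|\le S'$. Choosing labels uniformly from the lists satisfies, in expectation, at least
$$\sum_e1/|\Lambda(e)|\ge|E|^2/S'$$
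edges. Hence $S'\ge|E|/\eta$, as required with $S=\Theta(|E|)$.

*Case C: for every drop, no member of $R_o$ dominates $z+\mathbf 1_i$.* Since *gen* is not covering, some drop has $i\in P_o$. Choose a minimal $w\le z+\mathbf 1_i$ which no member of $R_o$ dominates. All types in $w$ belong to $P_o$, so its entries sum to at least 2. Write $w=w_0+\mathbf 1_{i'}+\mathbf 1_{i''}$ with $w_0\ge0$, where $i'=i''$ is allowed. By minimality there are $y',y''\in R_o$ with $y'\ge w_0+\mathbf 1_{i'}$ and $y''\ge w_0+\mathbf 1_{i''}$.

Given two rules of types $i'$ and $i''$, impose $[w_0,o]$ on them together with new private rules whose counts are $y'+y''$. If both given rules are selected, the total dominates $w$ and the constraint fails. Otherwise the private rules can bring the total to $y'$ or $y''$. We can therefore forbid any such pair.

Create a rule of type $i'$ for each $(u,\alpha)$ and one of type $i''$ for each $(v,\beta)$. Impose ONE at each vertex, and forbid every pair which violates an edge. This instance has a solution if and only if the value is 1, so we may take $S=|F|$. ∎

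**Theorem 4** *Let gen be a counting algorithm.*

1. *If gen is covering, then MIN RS has a polynomial time $O(\log n)$ approximation, and is NP-hard within $\Omega(\log n)$.*
2. *Otherwise, MIN RS is NP-hard within $(\log n)^c$ for every constant $c$. For each $\varepsilon>0$ it is also hard within $2^{(\log n)^{1-\varepsilon}}$, unless NP has quasi-polynomial time algorithms.*

*Proof.* The first part is Lemma 5. The second follows from Lemma 6 and Fact 2. The polynomial growth of the instance is absorbed by adjusting $c$ and $\varepsilon$. ∎

#### 3.3.3 Discussion on the Dichotomy

Abstaining on every conflict is a covering algorithm. So is settling conflicts by a fixed ranking of the classes. For these algorithms, set cover describes the difficulty of MIN RS up to a constant factor.

Voting with finitely many positive strengths and at least two classes is not covering. One opposing rule can be outvoted, but enough of them reverse the decision. Thus, for the voting scheme which Andersen and Martinez used as their illustration, even a polylogarithmic approximation is NP-hard when the strengths are given. The same holds for three priority levels with alternating classes.

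## 4 Conclusion

Unless NP = RP, no generalization algorithm of low capacity makes the induction of conjunctive rules tractable in the worst case. Data which $N^{\varepsilon}$ rules describe exactly cannot always be fitted efficiently to 51% accuracy with $N^{1-\varepsilon}$ rules. The difficulty lies in finding the conditions, since on the hard instances any successful rule set contains a single condition which certifies satisfiability. Learning DNF remains hard when the generalization algorithm is learned, if it predicts from a commutative summary of $m^{1-\varepsilon}$ bits. For selection from a given pool by a counting algorithm, and unless P = NP, a logarithmic approximation is possible exactly when the algorithm is covering.
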